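\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Marginal correction without weights]{Marginal correction without weights: a sharp threshold for synthetic data with exact marginals}
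\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boedihardjo, Strohmer and Vershynin showed that a random sample from the Boolean cube can be reweighted so that its marginals up to a fixed dimension $d$ are exactly those of a given random dataset. This takes $O(N)$ sample points, where $N$ is the number of linearly independent marginals. We ask when the weights can be taken to be $0$ or $1$, so that the result is itself a dataset. We show that this problem has a sharp threshold: a matching subsample appears when the largest entropy of a matching reweighting reaches $\frac12N\log N$. We also show that $(\frac12+o(1))N\log_2N$ random points are necessary and sufficient to contain an orthogonal array of strength $d$. Both results come from a rounding theorem that holds simultaneously for all weights that stay away from $0$ and $1$ and have enough entropy. The proof uses no local limit theorem. It rests on anti-concentration, entropy growth, and the Remez inequality.
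\end{abstract}

\maketitle

\section{Introduction}

A synthetic dataset is meant to be used in place of a real one. Its users will tabulate it, and they will want the tables to agree with the official ones: the same number of smokers, the same number of smokers with diabetes, and so on. At the same time, its records should not be those of real people.

Boedihardjo, Strohmer and Vershynin \cite{BSV} proposed an appealing way to meet both demands. One draws a pool $S$ of artificial records at random, without looking at the true data $X$. They call $S$ the \emph{reduced space}. Their marginal correction theorem says that, for regular data, $S$ can be given weights under which its low-dimensional marginals equal those of $X$ \emph{exactly}. The size of the pool only needs to be proportional to the number of marginals.

However, a weighted pool is not yet a dataset. To obtain one, the algorithm of \cite{BSV} draws $k$ independent records according to the weights, and every marginal picks up an error of order $k^{-1/2}$. Exactness is lost in the last step. One is led to ask:

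\medskip
\centerline{\em Does the reduced space already contain a dataset with exactly the right marginals?}
\medskip

We show that it does, once the pool is larger by a logarithmic factor, and we find the sharp constant. The answer is expressed through entropy. Suppose there are $N$ independent marginal counts. At the relevant sample sizes, each count fluctuates over $N^{1/2+o(1)}$ values, so the whole table carries about $\frac12N\log N$ nats of information. If we read the weights as probabilities of keeping the records, they have an entropy too. Exact selection becomes possible when the second quantity exceeds the first.

\section{Exact marginals and discrepancy}

Throughout, records are points of $\{-1,1\}^p$, the dimension $d\ge1$ of the marginals is fixed, $p\to\infty$, and $N=\binom{p}{\le d}=\binom p0+\dots+\binom pd$.

With real weights, matching marginals is a problem of convexity. Austrin and H{\aa}stad \cite{AH} studied when a random set supports a $d$-wise independent distribution. It follows from \cite{BSV}, and also from \cite{HOL}, that $O(N)$ points suffice. Real weights can be rounded to integers at some cost, as is done for private tables in \cite{Barak}. The general tools of discrepancy theory \cite{Spencer,LSV} give an error $O(\sqrt N)$ in each count.

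Exact integer solutions are usually found through local limit theorems. Barvinok and Hartigan \cite{BH} combined such theorems with the maximum entropy principle, which we also use. Kuperberg, Lovett and Peled \cite{KLP} counted orthogonal arrays, which are the datasets with uniform marginals. Their general theorem applies to arrays with at least $CN^6\log^6N$ records. For $d=2$ the counting problem was studied by de Launey and Levin \cite{dLL}, and Davis \cite{Davis} recently reached the regime of $p^3\asymp N^{3/2}$ records. These counts are far more precise than ours. But they need polynomially more records, and the records may be chosen from the entire cube.

Closest to our problem is the discrepancy of a random $N\times m$ integer matrix. Hoberg and Rothvoss \cite{HR} and Franks and Saks \cite{FS} used Fourier analysis to show that the discrepancy is bounded in natural models once $m$ exceeds a polynomial in $N$; the latter paper allows dependence within a column. Borst, Dadush and Mikulincer \cite{BDM} showed that all lattice points near the mean are subset sums of the columns, again for polynomially large $m$. The optimal order $m\asymp N\log N$ for bounded discrepancy was reached by Potukuchi \cite{Pot} and by Altschuler and Niles-Weed \cite{ANW}, for matrices with independent entries. The Gaussian case is treated in \cite{TMR}.

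In our problem the entries are independent only if $d=1$ and the pool is uniform. For $d\ge2$, a column has $N\asymp p^d$ entries but only $p$ random bits. To our knowledge, even the order of the threshold was not known in this case.

\section{Main result}

Logarithms are natural unless a base is shown. We write
$$
\ell=N\log N,\qquad h(s)=-s\log s-(1-s)\log(1-s).
$$
A density (probability mass function) $g$ on the cube is \emph{regular} if $\Delta^{-1}\le2^pg\le\Delta$ pointwise. The parameters $d$, $\Delta\ge1$, $\delta\in(0,\frac12)$ and $\e\in(0,\frac12]$ are fixed. Constants and $o(1)$ terms may depend on the fixed parameters, but on nothing else. ``With high probability'' means with probability $1-o(1)$.

A \emph{marginal count} of a dataset is the number of its records that take prescribed values on a prescribed set of at most $d$ coordinates. The size of the dataset is one of these counts. A \emph{subsample} of $S=(s_1,\dots,s_m)$ is a subsequence $(s_i)_{i\in I}$.

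Let us begin with the simplest target. A nonempty dataset is an \emph{orthogonal array of strength $d$} if on any $d$ coordinates all $2^d$ patterns occur equally often.

\begin{theorem}[Orthogonal arrays]\label{thm:OA}
Let $S$ consist of $m$ independent uniform points of the cube.
\begin{enumerate}[(a)]
\item If $m\ge(\frac12+\e)N\log_2N$, then with high probability some subsample of $S$ is an orthogonal array of strength $d$.
\item If $m\le(\frac12-\e)N\log_2N$, then with high probability none is.
\end{enumerate}
\end{theorem}

Now let the true data $X$ consist of $n$ points drawn from a density $f$, and let $S$ consist of $m$ points drawn from a density $g$, all independently. If we keep each record $s$ of $S$ with probability $t(s)$, the expected marginal counts are those of the function $mtg$. The largest entropy of such a rule that is correct on average is
\begin{equation}\label{eq:H}
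\HH=\max_{0\le t\le1}\Big\{m\sum_xg(x)h(t(x)):\ mtg\text{ and }nf\text{ have the same marginals}\Big\},
\end{equation}
where marginals are taken up to dimension $d$. For example, if $f=g$ then $\HH=mh(n/m)$ by concavity, which is asymptotic to $\log\binom mn$.

\begin{theorem}[Matching marginals without weights]\label{thm:match}
Let $f$ and $g$ be regular densities with $\delta\le nf/(mg)\le1-\delta$ pointwise.
\begin{enumerate}[(a)]
\item If $\HH\ge(\frac12+\e)N\log N$, then with high probability some subsample of $S$ has exactly the same marginal counts as $X$. If also $m=O(N\log N)$, then with high probability the number of such subsamples is
$$
\exp\Big(\HH-\big(\tfrac12+o(1)\big)N\log N\Big).
$$
\item If $\HH\le(\frac12-\e)N\log N$, then with high probability there is no such subsample.
\end{enumerate}
\end{theorem}

\subsection{Rounding}

Both existence statements come from one property of the reduced space, which does not involve the true data. Call a vector of weights $t\in\R^m$ \emph{admissible} if
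$$
t\in[\delta,1-\delta]^m\quad\text{and}\quad H(t):=\sum_{i=1}^mh(t_i)\ge\big(\tfrac12+\e\big)N\log N.
$$
Its \emph{weighted counts} are the marginal counts of $S$ when $s_i$ is counted with weight $t_i$.

\begin{theorem}[Rounding]\label{thm:round}
Let $S$ consist of $m$ independent points drawn from a regular density. With high probability, the following holds for every admissible $t$. There is a subsample of $S$ whose marginal counts all lie within $\frac12(3/2)^d$ of the weighted counts. If the weighted counts are integers, there is a subsample that reproduces them exactly.
\end{theorem}

The weights may depend on $S$ in any way. The constant $\frac12$ in the definition of admissibility cannot be lowered; see Remark~\ref{rem:sharp}. A more general statement is given in Theorem~\ref{thm:master}.

\subsection{Difficulties and their resolution}

The tables of marginal counts form a lattice in $\R^N$, and the tables of subsamples are subset sums of $m$ random lattice vectors. We have to cover a ball that contains about $e^{\ell/2}$ lattice points. The direct approach is to write the number of solutions as a Fourier integral. When $m$ is of order $N\log N$, we have no approximation of the integrand that is accurate enough to rule out cancellation. So we proceed in three stages, each of which uses its own part of $S$.

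First, we show that a subset of the lattice with at most $M=e^{(1/2-\gamma)\ell}$ points is nearly disjoint from its translate by a random record. Here $\gamma>0$ is a small constant. Hence almost no entropy is wasted until there are $M$ distinct subset sums. This stage uses nearly all of $S$ and determines the threshold.

Second, we pass from ``at least $M$ points are covered'' to ``at most $M$ points are missed''. We smooth the covered set and the missed set using two small batches of records. If both sets were large, we would get two almost band-limited functions with disjoint supports. Restricting them to a single line and applying the Remez inequality shows that this is impossible. This step takes the place of a local limit theorem.

Third, the missed set is now small, so it is nearly disjoint from its own translates. A few more records remove it. This last device goes back to the work of Erd\H os and R\'enyi \cite{ER} on random subset sums in finite abelian groups.

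\subsection{Further remarks}

Exact marginals of $X$ are of course not differentially private. But the proof of Theorem~\ref{thm:match}(a) works for any integer table within distance $o(m)$ of the true one, in the Euclidean norm of Section~\ref{s:fourier}. If a private mechanism releases such a table, then with high probability a subsample of $S$ realizes it exactly. Choosing this subsample is post-processing, so it costs neither privacy nor accuracy.

Our results are existence statements for fixed $d$. The proof does not give a polynomial-time algorithm for finding the subsample.

\section{Fourier analysis}\label{s:fourier}

For $J\subset[p]$, let $w_J(x)=\prod_{j\in J}x(j)$ be the Walsh function, and let
$$
w(x)=(w_J(x))_{|J|\le d}\in\R^N.
$$
We write $|\cdot|$ for the Euclidean norm, so $|w(x)|^2=N$. The polynomials of degree at most $d$ are the functions $F_a=\ip aw$ with $a\in\R^N$, and $\|F_a\|_{L^2}=|a|$ for the uniform measure. They satisfy the hypercontractive inequalities \cite[Chapter~9]{OD}
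\begin{equation}\label{eq:hyper}
\|F\|_{L^4}^4\le9^d\|F\|_{L^2}^4,\qquad\|F\|_{L^2}\le e^d\|F\|_{L^1}.
\end{equation}
Given $S$, let $W$ be the $N\times m$ matrix with columns $w(s_i)$. We use the reweighting result of \cite{BSV} in the following form.

\begin{lemma}[Reweighting]\label{lem:reweight}
Let $S$ be drawn from a regular density $g$, and let $m/N\to\infty$. With high probability, $W[-1,1]^m$ contains the centered ball of radius $m/(2\Delta e^d)$.
\end{lemma}

\begin{proof}
By \cite[Proposition~5.1]{BSV},
$$
\E\sup_{|a|=1}\Big|\frac1m\sum_i|F_a(s_i)|-\E_g|F_a|\Big|\le C\sqrt{N/m}.
$$
By \eqref{eq:hyper}, $\E_g|F_a|\ge|a|/(\Delta e^d)$. It remains to apply Markov's inequality and to note that $\sum_i|F_a(s_i)|$ is the support function of $W[-1,1]^m$.
\end{proof}

\subsection{The lattice of marginals}

For a dataset $X=(x_i)$, put $z(X)=\sum_iw(x_i)$. The number of records that agree with a point $x$ on the set $J$ equals
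\begin{equation}\label{eq:count}
2^{-|J|}\sum_{I\subset J}w_I(x)\,z(X)_I.
\end{equation}
Thus $z(X)$ and the marginal counts determine each other. The vector $Wt$ encodes the weighted counts in the same way. A \emph{subset sum} is a vector $W\sigma$ with $\sigma\in\{0,1\}^m$.

Let $v_J(x)=\prod_{j\in J}(1+x(j))/2$. Then $w_J=\sum_{I\subset J}(-1)^{|J\setminus I|}2^{|I|}v_I$. So $w=Tv$, where $T$ is a triangular integer matrix with diagonal entries $2^{|J|}$, and $2^dT^{-1}$ is an integer matrix too. Define
$$
\Lambda=T\Z^N,\qquad\text{so that}\qquad2^d\Z^N\subset\Lambda\subset\Z^N.
$$
Every $w(x)$ lies in $\Lambda$, and $Wt\in\Lambda$ if and only if all weighted counts are integers.

The dual lattice $\Lambda^*\subset2^{-d}\Z^N$ consists of the vectors $a$ for which $F_a$ is an integer combination of the $v_J$. Equivalently, $F_a$ is integer-valued. Let $\T=\R^N/\Lambda^*$, with Haar probability measure $da$, and let $\|a\|_\T=\dist(a,\Lambda^*)$. Under $da$, the coefficients of $F_a$ in the basis $(v_J)$ are independent and uniform modulo $1$.

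The unit ball of $\R^N$ has volume $e^{-\ell/2+O(N)}$. This gives two estimates.
\begin{enumerate}[(V1)]
\item A ball of fixed radius $r<2^{-d-1}$ embeds in $\T$ and has Haar measure $e^{-\ell/2+O(N)}$.
\item A ball of radius at most $\ell$ contains at most $e^{\ell/2+o(\ell)}$ points of $\Lambda$.
\end{enumerate}
For (V2), place a unit cube around each lattice point and compare volumes.

Write $\ee(s)=e^{2\pi is}$ and $\|s\|_\Z=\dist(s,\Z)$. For a function $u$ on $\Lambda$, let $\hat u(a)=\sum_yu(y)\ee(\ip ay)$. The norms $\|u\|_1$ and $\|u\|_2$ refer to the counting measure. Finally, define
$$
\psi(a)=\E\,\ee(F_a(\theta)),\qquad\theta\text{ uniform on the cube}.
$$

\section{Anti-concentration}

The constant $\frac12$ in our theorems comes from the next estimate. By (V1), it says that $|\psi|$ is large on a set that is not much bigger than a ball around the origin.

\begin{proposition}[A moment of the characteristic function]\label{prop:moment}
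Let $K=d2^dN$. Then
$$
\int_\T|\psi(a)|^K\,da\le e^{-(1/2-o(1))\ell}.
$$
\end{proposition}

\begin{proof}
Write $F_a=\sum_Jc_Jv_J$. Choose $b=\lceil\log p\rceil$ disjoint blocks of $q=\lfloor p/b\rfloor$ coordinates each. Let $y(j)$, $j\in[p]$, be independent copies of the difference of two independent uniform $\{0,1\}$ variables. Thus $\E\,\ee(sy(j))=\cos^2(\pi s)$.

Fix $d$ distinct blocks $B_1,\dots,B_d$. We start with Weyl differencing. Condition on the coordinates outside these blocks and apply the Cauchy--Schwarz inequality once for each block. A monomial that misses a block cancels. A monomial of degree at most $d$ that meets all $d$ blocks has one variable in each and no others. Therefore
\begin{equation}\label{eq:weyl}
|\psi(a)|^{2^d}\le\E\,\ee\Big(\sum_{j_1\in B_1,\dots,j_d\in B_d}c_{\{j_1,\dots,j_d\}}\,y(j_1)\cdots y(j_d)\Big).
\end{equation}

Next we separate the coefficients from each other. Let $R_1,\dots,R_d$ be independent copies of $y(1)+\dots+y(q)$, independent of the $y(j)$. For $0\le r\le d$ put
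$$
\beta_r(j_{r+1},\dots,j_d)=\E\,\ee\Big(R_{r+1}\cdots R_d\sum_{j_1,\dots,j_r}c_{\{j_1,\dots,j_d\}}\,y(j_1)\cdots y(j_r)\Big).
$$
For $r\ge1$, the argument of $\ee$ has the form $\sum_{j\in B_r}y(j)Z_j$, where the $Z_j$ do not depend on $(y(j))_{j\in B_r}$ or on $R_r$. Since $\E\cos^{2q}(\pi Z_j)=\E\,\ee(R_rZ_j)$, H\"older's inequality gives
$$
\beta_r(j_{r+1},\dots,j_d)=\E\prod_{j\in B_r}\cos^2(\pi Z_j)\le\prod_{j\in B_r}\beta_{r-1}(j,j_{r+1},\dots,j_d)^{1/q}.
$$
The right side of \eqref{eq:weyl} is $\beta_d$. Also $\beta_0(j_1,\dots,j_d)=\chi(c_{\{j_1,\dots,j_d\}})$, where
$$
\chi(s)=\E\,\ee(sR_1\cdots R_d)\ge0.
$$
Hence $|\psi(a)|^{2^dq^d}\le\prod_J\chi(c_J)$, where $J$ runs over the transversals of $B_1,\dots,B_d$.

Multiply these inequalities over all $\binom bd$ choices of blocks. They involve $N'=\binom bdq^d$ distinct coefficients, and $(1-o(1))N\le N'\le N$. Raising the product to the power $d$ and integrating, we obtain
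\begin{equation}\label{eq:product}
\int_\T|\psi|^K\,da\le\Big(\int_0^1\chi(s)^d\,ds\Big)^{N'}=\P\{\Pi_1+\dots+\Pi_d=0\}^{N'},
\end{equation}
where the $\Pi_i$ are independent copies of $R_1\cdots R_d$.

Each $R_r$ takes any given value with probability at most $q^{-1/2}$. So all the $\Pi_i$ vanish with probability at most $(dq^{-1/2})^d$. By the divisor bound, a nonzero integer in $[-q^d,q^d]$ has $q^{o(1)}$ factorizations into $d$ factors. So $\Pi_i$ takes any given nonzero value with probability at most $q^{-d/2+o(1)}$. Conditioning on the other terms, we get the same bound for the event that the sum vanishes and $\Pi_i\ne0$. Thus the probability in \eqref{eq:product} is at most $q^{-d/2+o(1)}=N^{-1/2+o(1)}$.
\end{proof}

\subsection{Expansion of small sets}

For fixed $\gamma\in(0,\frac12)$, put
\begin{equation}\label{eq:M}
M=e^{(1/2-\gamma)\ell},\qquad\tau=N^{-\gamma/(d2^{d+1})}.
\end{equation}

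\begin{lemma}[Expansion]\label{lem:expand}
Let $\theta$ have a regular density, and let $p$ be large. If $u:\Lambda\to[0,\infty)$ is supported on at most $M$ points, then
$$
\E\sum_yu(y)\,u(y-w(\theta))\le\tau\|u\|_2^2.
$$
\end{lemma}

\begin{proof}
Assume that $\|u\|_2=1$. Then $|\hat u|^2$ is a probability density on $\T$, and it is bounded by $\|u\|_1^2\le M$. Since $u\ge0$, we may replace $\theta$ by a uniform point at the cost of a factor $\Delta$. By the Plancherel identity and Jensen's inequality, the expectation is at most
$$
\Delta\int|\hat u|^2|\psi|\,da\le\Delta\Big(M\int|\psi|^K\,da\Big)^{1/K}\le\Delta e^{-(\gamma-o(1))\ell/K}\le\tau.\qedhere
$$
\end{proof}

\subsection{The probability of a given table}

The next lemma is needed only for the upper bounds on the number of solutions.

\begin{lemma}\label{lem:atoms}
Let $\theta_1,\theta_2,\dots$ be drawn independently from a regular density, and let $\alpha_k=\max_z\P\{\sum_{i\le k}w(\theta_i)=z\}$. For large $p$:
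\begin{enumerate}[(i)]
\item $\alpha_k\le e^{-(1/2-o(1))\ell}$ for $k\ge K$;
\item $\alpha_k\le N^{-ck}$ for $k\le K$;
\item $\alpha_k\le e^{-c\min(pk,N)}$ for all $k$, if the density is uniform.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\le K$, compare with the uniform density and use Fourier inversion to get
$$
\alpha_k\le\Delta^k\int|\psi|^k\,da\le\Delta^k\Big(\int|\psi|^K\,da\Big)^{k/K}.
$$
Since $\alpha_k$ is nonincreasing in $k$, this proves (i) and (ii).

For (iii), fix disjoint blocks $B_1,\dots,B_d$ of size $q=\lfloor p/d\rfloor$. Let $u_i$ be the tensor product of the restrictions of $\theta_i$ to $B_1,\dots,B_{d-1}$, with $u_i=1$ if $d=1$. For each $j\in B_d$, the entries of $\sum_i\theta_i(j)u_i$ are among the entries of $\sum_iw(\theta_i)$. Given the $u_i$, these $q$ vectors are independent. Each takes a given value with probability at most $2^{-\rank(u_1,\dots,u_k)}$, as one sees by fixing the signs outside a basis. Hence
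$$
\alpha_k\le\E\,2^{-q\rank(u_1,\dots,u_k)}.
$$

We claim that if $E\subset(\{-1,1\}^q)^r$ has density greater than $r2^{-q/2}$, then the tensors $x_1\otimes\dots\otimes x_r$ with $(x_1,\dots,x_r)\in E$ span a space of dimension at least $(q/2)^r$. This is clear for $r=0$. For $r\ge1$, more than $2^{q/2}$ values of $x_1$ have a fiber of density greater than $(r-1)2^{-q/2}$. A subspace of dimension $s$ contains at most $2^s$ sign vectors, so at least $q/2$ of these values are linearly independent. Applying the induction hypothesis to their fibers proves the claim.

Put $k_0=\lceil(q/2)^{d-1}\rceil$. For $i\le k_0$, the claim shows that $u_i$ lies in the span of its predecessors with conditional probability at most $(d-1)2^{-q/2}$. Therefore
$$
\alpha_k\le\big((d-1)2^{-q/2}+2^{-q}\big)^{\min(k,k_0)}.
$$
Since $qk_0\ge cN$, part (iii) follows.
\end{proof}

\section{Almost integer-valued polynomials}

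To smooth a set by a batch of records, we need to know that $F_a$ is not close to integers on that batch unless $a$ is close to $\Lambda^*$. We prove this first on the whole cube. Let
$$
\omega(F)=\big(\E\|F(\theta)\|_\Z^2\big)^{1/2},\qquad\theta\text{ uniform},
$$
and let $\dist_d(F)$ be the $L^2$ distance from $F$ to the integer-valued polynomials of degree at most $d$. Thus $\dist_d(F_a)=\|a\|_\T$. The next lemma is in the spirit of the Kindler--Safra theorem; compare the inductive use of hypercontractivity by Keller and Klein \cite{KK}.

\begin{lemma}[Stability]\label{lem:stable}
Let $p,d\ge0$, and let $F$ have degree at most $d$. If $\omega(F)\le3^{-d}/24$, then $\dist_d(F)\le2\omega(F)$.
\end{lemma}

\begin{proof}
Suppose first that $\dist_d(F)\le3^{-d}/4$. After subtracting the nearest integer-valued polynomial, we may assume that $\|F\|_{L^2}=\dist_d(F)$. We have $\|s\|_\Z^2\ge s^2-4s^4$ for all real $s$. So \eqref{eq:hyper} gives $\omega(F)^2\ge\frac34\|F\|_{L^2}^2$, and the conclusion holds.

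In general we use induction on $p$, for all $d$ at once. The lemma is clear for constant $F$, which covers $p=0$ and $d=0$. Let $F_\pm$ be the restrictions of $F$ to $x(p)=\pm1$. Then $\omega(F_+)^2+\omega(F_-)^2=2\omega(F)^2$, and by symmetry we may assume that $\omega(F_-)\le\omega(F)$. The polynomial $G=F_+-F_-$ has degree at most $d-1$, and $\omega(G)\le2\omega(F)$. The induction hypothesis applies to $F_-$ and to $G$. Since $F=F_-+v_{\{p\}}G$, we get
$$
\dist_d(F)\le\dist_d(F_-)+\dist_{d-1}(G)\le6\omega(F)\le3^{-d}/4.
$$
So we are in the case already treated.
\end{proof}

From now on, let $\eta=2^{-d-3}$.

\begin{proposition}[Stability on a sample]\label{prop:gap}
For every fixed $\beta>0$ there is $\kappa\in(0,1)$ with the following property. Let $\theta_1,\dots,\theta_k$ be drawn independently from a regular density, where $k\ge\beta\ell$. With high probability,
$$
Q(a):=\frac1k\sum_{i=1}^k\|F_a(\theta_i)\|_\Z^2\ge\kappa\qquad\text{whenever }\|a\|_\T\ge\eta.
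$$
\end{proposition}

It is important for the sharp threshold that $\beta$ can be arbitrarily small.

\begin{proof}
Put $c_0=\Delta^{-1}\min(3^{-d}/24,\eta/4)^2$. By Lemma~\ref{lem:stable}, $\E Q(a)\ge c_0$ whenever $\|a\|_\T\ge\eta/2$. Choose an integer $R$ with $2(5\Delta/R)^{1/2}\le e^{-1/\beta}$, and define $\kappa$ by $9\kappa=\min(c_0/2,1/(8R^2))$. Consider the random set
$$
E=\{a\in\T:\ \|a\|_\T\ge\eta/2,\ Q(a)\le9\kappa\}.
$$

Let us bound its expected measure. Call $a$ \emph{structured} if $|\psi(ja)|>1/R$ for some $1\le j<R$. The map $a\mapsto ja$ preserves Haar measure. So by Proposition~\ref{prop:moment}, the structured points have measure at most
$$
R^{K+1}\int|\psi|^K\,da\le e^{-(1/2-o(1))\ell}.
$$
By Hoeffding's inequality, each of them lies in $E$ with probability at most $e^{-8c_0^2k}$.

Suppose that $a$ is not structured. The Fej\'er kernel $\sum_{|j|<R}(1-|j|/R)\ee(js)$ is nonnegative, and it is at least $4R/\pi^2$ when $\|s\|_\Z\le1/(2R)$. Its mean at $s=F_a(\theta)$, for uniform $\theta$, is at most $2$. Hence
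$$
\P\{\|F_a(\theta_i)\|_\Z\le1/(2R)\}\le5\Delta/R.
$$
If $a\in E$, this event occurs for at least half of the indices $i$. That has probability at most $2^k(5\Delta/R)^{k/2}\le e^{-\ell}$. Altogether, the expected measure of $E$ is at most $e^{-(1/2+c)\ell}$ for some constant $c>0$.

Now suppose that $Q(a_0)<\kappa$ for some $a_0$ with $\|a_0\|_\T\ge\eta$. Let $b$ be uniform in the centered ball of radius $\sqrt\kappa\le\eta/2$. Since $|w(\theta_i)|^2=N$, we have $\E_bF_b(\theta_i)^2=\E|b|^2\le\kappa$. So $Q(b)\le4\kappa$ with probability at least $3/4$. In that case $a_0+b\in E$, because $\sqrt Q$ is subadditive. By (V1), the set $E$ then has measure at least $e^{-\ell/2-O(N)}$. By Markov's inequality, this happens with probability $o(1)$.
\end{proof}

\section{Growth of subset sums}

We turn to the first stage of the argument. Recall the numbers $M$ and $\tau$ from \eqref{eq:M}.

\begin{proposition}[Growth]\label{prop:growth}
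Fix $D\ge1$ and $\gamma\in(0,\frac12)$. Let $m\le D\ell$, and let $t\in[0,1]^m$ be a deterministic vector with $H(t)\ge(\frac12+\e)\ell$. Draw $S$ from a regular density. For large $p$, with probability at least $1-e^{-c\ell\log N}$, more than $M$ distinct subset sums lie within distance $\gamma\ell/4$ of $Wt$.
\end{proposition}

\begin{proof}
Let $\zeta=(\e/(8D))^2$. Let $\sigma_i$ be independent Bernoulli variables with means $t_i$, and put $Y_i=\sum_{j\le i}\sigma_jw(s_j)$. Let $\mu_i$ be the law of $Y_i$ for fixed $S$. Shannon entropies, denoted by $\Ent$, are also computed for fixed $S$.

Call a probability measure \emph{concentrated} if some set of at most $M$ points has mass at least $1-\zeta$. Since $\mu_i$ is a mixture of translates of $\mu_{i-1}$, if $\mu_i$ is concentrated then so is $\mu_{i-1}$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\P_\sigma\{|Y_m-Wt|>\gamma\ell/4\}\le\frac{4mN}{\gamma^2\ell^2}\le\frac{4D}{\gamma^2\log N}.
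\end{equation}
So it suffices to show that $\mu_m$ is not concentrated.

Computing the entropy of the pair $(Y_i,\sigma_i)$ in two ways gives
\begin{equation}\label{eq:chain}
\Ent(Y_i)=\Ent(Y_{i-1})+h(t_i)-\Ent(\sigma_i\mid Y_i).
\end{equation}
The inequality $h(s)\le2\sqrt{s(1-s)}$ yields
$$
\Ent(\sigma_i\mid Y_i)\le\sum_y\sqrt{\mu_{i-1}(y)\,\mu_{i-1}(y-w(s_i))}.
$$
Suppose that $\mu_{i-1}$ is concentrated, and let $u$ be the restriction of $\sqrt{\mu_{i-1}}$ to a set that witnesses this. Then $\|\sqrt{\mu_{i-1}}-u\|_2\le\sqrt\zeta$, and by Cauchy--Schwarz
$$
\Ent(\sigma_i\mid Y_i)\le2\sqrt\zeta+\sum_yu(y)\,u(y-w(s_i)).
$$

Call step $i$ \emph{bad} if $\mu_{i-1}$ is concentrated and $\Ent(\sigma_i\mid Y_i)>3\sqrt\zeta$. The function $u$ depends only on $s_1,\dots,s_{i-1}$. Given these points, step $i$ is bad with probability at most $\tau/\sqrt\zeta$, by Lemma~\ref{lem:expand}. Note that $m\ge H(t)\ge\ell/2$. So the probability of at least $\zeta m$ bad steps is at most
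$$
2^m(\tau/\sqrt\zeta)^{\zeta m}\le e^{-c\ell\log N}.
$$

Suppose that there are fewer bad steps and that $\mu_m$ is concentrated. Then every $\mu_i$ is concentrated, and summing \eqref{eq:chain} gives
$$
\Ent(Y_m)\ge H(t)-3\sqrt\zeta\,m-\zeta m\ge\Big(\frac12+\frac\e2\Big)\ell.
$$
On the other hand, each coordinate of $Y_m$ is an integer random variable with variance at most $m$. Its entropy is therefore at most $\frac12\log(2\pi e(m+\frac1{12}))$, by comparison with a Gaussian. Thus $\Ent(Y_m)\le(\frac12+o(1))\ell$, a contradiction.
\end{proof}

\section{Connecting two large sets}

The second stage is deterministic. It rests on the fact that two entire functions of slow growth cannot be almost disjointly supported on an interval. We use the Remez inequality \cite[Section~5.1]{BE}: if $P$ is a polynomial of degree at most $k$ and $E\subset[0,1]$ has measure at least $\frac12$, then $\max_{[0,1]}|P|\le8^k\sup_E|P|$.

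\begin{lemma}\label{lem:remez}
Let $A\ge1$. Let $G_1,G_2$ be entire functions with $|G_i(z)|\le e^{A|z|}$ for all $z$ and $\max_{[0,1]}|G_i|\ge e^{-A}$. Then $\max_{[0,1]}|G_1G_2|\ge e^{-400A}$.
\end{lemma}

\begin{proof}
Let $s^2=\max_{[0,1]}|G_1G_2|$, with $s\ge0$. One of the two functions, say $G$, satisfies $|G|\le s$ on a subset of $[0,1]$ of measure at least $\frac12$. Let $P$ be its Taylor polynomial at $0$ of degree $k=\lceil60A\rceil$. Cauchy's estimates on the circle of radius $e^4<55$ give $|G-P|\le e^{55A-4k}$ on $[0,1]$. By the Remez inequality,
$$
e^{-A}\le8^ks+2\cdot8^ke^{55A-4k}\le8^ks+2e^{-5A}.
$$
Hence $s\ge\frac12e^{-A}8^{-k}\ge e^{-200A}$.
\end{proof}

\begin{proposition}[Connecting]\label{prop:connect}
Fix $\lambda\in(0,1]$, let $\gamma=\lambda/500$, and let $p$ be large. For $i=1,2$, let $A_i\subset\Lambda$ be a finite set with at least $M$ points, and let $\nu_i$ be a finitely supported probability measure on $\Lambda$ such that
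$$
|\hat\nu_i(a)|\le e^{-\lambda\ell}\qquad\text{whenever }\|a\|_\T\ge\eta.
$$
Suppose that one ball $B$ of radius $\gamma\ell$ carries at least half of the mass of each of the functions $\one_{A_1}*\nu_1$ and $\one_{A_2}*\nu_2$. Then the supports of these functions intersect.
\end{proposition}

\begin{proof}
Let $u_i=|A_i|^{-1/2}\one_{A_i}*\nu_i$, so that $\|u_i\|_2\le1$. Define the low-frequency parts
$$
U_i(y)=\int_{|a|\le\eta}\hat u_i(a)\,\ee(-\ip ay)\,da,\qquad y\in\mathbb C^N.
$$
Here $da$ is Lebesgue measure, normalized to agree with Haar measure on $\T$, and the pairing is bilinear. By the Plancherel identity, the restrictions to $\Lambda$ satisfy
\begin{equation}\label{eq:lowpass}
\|U_i\|_2\le1,\qquad\|u_i-U_i\|_2\le e^{-\lambda\ell}.
\end{equation}
Let $V=e^{-\ell/2+O(N)}$ be the measure of the ball of radius $2\eta$. By Cauchy--Schwarz,
\begin{equation}\label{eq:type}
|U_i(y)|\le\sqrt V\,e^{2\pi\eta|\operatorname{Im}y|}.
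\end{equation}

We first show that each $U_i$ is large somewhere in $B$. Let $L=|B\cap\Lambda|$, which is at most $e^{\ell/2+o(\ell)}$ by (V2). The total mass of $u_i$ is $|A_i|^{1/2}$, so
$$
\|u_i\one_B\|_2\ge\tfrac12\sqrt{|A_i|/L}\ge e^{-(\gamma/2+o(1))\ell}.
$$
By \eqref{eq:lowpass}, the last expression also bounds $\|U_i\one_B\|_2$ from below. Hence there is $y_i\in B\cap\Lambda$ with
\begin{equation}\label{eq:large}
|U_i(y_i)|\ge e^{-(\gamma/2+o(1))\ell}L^{-1/2}\ge e^{-\gamma\ell}\sqrt V.
\end{equation}

Now assume that $u_1u_2=0$. Then $U_1U_2=(U_1-u_1)U_2+u_1(U_2-u_2)$ on $\Lambda$, and \eqref{eq:lowpass} gives $\|U_1U_2\|_1\le2e^{-\lambda\ell}$. We can write
$$
U_1(y)U_2(y)=\int_{|a|\le2\eta}\varphi(a)\,\ee(-\ip ay)\,da,
$$
where $\varphi$ is the convolution of the two truncated transforms. The ball of radius $2\eta$ embeds in $\T$. So $\varphi$ can be viewed as a function on $\T$, and its Fourier coefficients are the values of $U_1U_2$ on $\Lambda$. Thus $|\varphi|\le2e^{-\lambda\ell}$, and
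\begin{equation}\label{eq:small}
|U_1(y)U_2(y)|\le2e^{-\lambda\ell}V\qquad\text{for all }y\in\R^N.
\end{equation}

Finally, let $G_i(z)=V^{-1/2}U_i(y_1+z(y_2-y_1))$. We have $|y_2-y_1|\le2\gamma\ell$ and $4\pi\eta<1$. By \eqref{eq:type} and \eqref{eq:large}, Lemma~\ref{lem:remez} applies with $A=\gamma\ell$. Together with \eqref{eq:small}, it gives $e^{-400\gamma\ell}\le2e^{-500\gamma\ell}$. This is false for large $p$.
\end{proof}

\section{Proof of Theorem~\ref{thm:round}}

All our existence results follow from the next statement.

\begin{theorem}\label{thm:master}
There is $\rho=\rho(d,\Delta,\delta,\e)>0$ with the following property. Let $S$ consist of $m$ independent points drawn from a regular density. With high probability, for every admissible $t$, every $z\in\Lambda$ with $|z-Wt|\le\rho m$ is a subset sum.
\end{theorem}

We may assume that $m\ge\ell/2$, since otherwise no $t$ is admissible. Put $D=3/h(\delta)$.

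\subsection{Reduced spaces of size $m\le D\ell$}\label{s:critical}

Partition $[m]$ into sets $I_0,I_1,I_2,I_3$ with
$$
|I_1|=|I_2|=k=\lceil\e\ell/8\rceil,\qquad|I_3|=\lceil N\sqrt{\log N}\rceil.
$$
Let $\kappa$ be given by Proposition~\ref{prop:gap} for $\beta=\e/8$, and set
$$
\lambda=\delta\kappa\e/2,\qquad\gamma=\lambda/500,\qquad r=\gamma\ell/4.
$$
Let $\Omega$ be the event that the conclusion of Proposition~\ref{prop:gap} holds for both batches $I_1$ and $I_2$, and that $\|W\|^2\le e^2\Delta m$. We have $\|\E WW^\top\|\le\Delta m$ and $|w(s_i)|^2=N$. So by the matrix Chernoff inequality \cite[Theorem~1.1]{Tropp}, the last condition fails with probability at most $Ne^{-e^2\Delta m/N}=o(1)$. Thus $\P(\Omega)=1-o(1)$.

For a constant $\xi>0$, the set of admissible vectors contains a $\xi$-net $\mathcal N$ in the sup-norm with $|\mathcal N|\le(1+1/\xi)^m=e^{O(\ell)}$. On $\Omega$, moving $t$ to the net changes $Wt$ by at most $e\sqrt\Delta\,\xi m$. Choose $\xi$ and $\rho$ so that this quantity and $\rho m$ are both at most $r/4$. By the union bound, it suffices to prove the following.

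\smallskip
\emph{For each deterministic admissible $t$, the probability that $\Omega$ holds and some $z\in\Lambda$ with $|z-Wt|\le r/2$ is not a subset sum is at most $e^{-c\ell\sqrt{\log N}}$.}
\smallskip

Fix $t$. Let $\sigma_i$ be independent Bernoulli variables with means $t_i$, and for $j=0,\dots,3$ put
$$
Y_j=\sum_{i\in I_j}\sigma_iw(s_i),\qquad y_j=\sum_{i\in I_j}t_iw(s_i).
$$

\emph{Stage 1: many points are covered.} Let $A$ be the set of possible values of $Y_0$ within distance $r$ of $y_0$. We have
$$
\sum_{i\in I_0}h(t_i)\ge H(t)-2k-|I_3|\ge\Big(\frac12+\frac\e2\Big)\ell.
$$
By Proposition~\ref{prop:growth}, $|A|>M$ except with probability $e^{-c\ell\log N}$.

\emph{Stage 2: few points are missed.} Let $Z$ be the set of points of $\Lambda$ within distance $r$ of $y_0+y_1+y_2$ that are not possible values of $Y_0+Y_1+Y_2$. We claim that $|Z|<M$ whenever $\Omega$ holds and $|A|>M$.

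Let $\nu_1$ and $\nu_2$ be the laws of $Y_1$ and $-Y_2$ for fixed $S$. For $\|a\|_\T\ge\eta$ and $j=1,2$,
$$
|\hat\nu_j(a)|^2=\prod_{i\in I_j}\Big(1-4t_i(1-t_i)\sin^2\big(\pi F_a(s_i)\big)\Big)\le e^{-8\delta\kappa k}\le e^{-2\lambda\ell}.
$$
Here we used that $4t_i(1-t_i)\ge2\delta$ and $|\sin\pi s|\ge2\|s\|_\Z$. As in \eqref{eq:cheb}, we have $|Y_j-y_j|\le r$ with probability at least $\frac12$. So the ball of radius $2r\le\gamma\ell$ around $y_0+y_1$ carries at least half of the mass of both $\one_A*\nu_1$ and $\one_Z*\nu_2$. If $|Z|\ge M$, Proposition~\ref{prop:connect} gives $y\in A$, $z\in Z$ and values of $Y_1,Y_2$ with $y+Y_1=z-Y_2$. This contradicts the definition of $Z$ and proves the claim.

\emph{Stage 3: no point is missed.} The set $Z$ depends only on the records outside $I_3$. Condition on these records, and suppose that $|Z|<M$. Reveal the records $s_i$, $i\in I_3$, one at a time. Starting from $Z$, each time replace the current set by its intersection with its translate by $w(s_i)$. The final set is
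$$
Z^*=\Big\{z:\ z-\sum_{i\in I}w(s_i)\in Z\ \text{ for all }I\subset I_3\Big\}.
$$
By Lemma~\ref{lem:expand}, each step multiplies the expected size by at most $\tau$. Therefore
$$
\P\{Z^*\ne\emptyset\}\le M\tau^{|I_3|}\le e^{-c\ell\sqrt{\log N}}.
$$

Suppose that $\Omega$ holds and $Z^*=\emptyset$. Let $z\in\Lambda$ satisfy $|z-Wt|\le r/2$. There is $I\subset I_3$ such that $z'=z-\sum_{i\in I}w(s_i)$ does not belong to $Z$. Moreover,
$$
|z'-(y_0+y_1+y_2)|\le r/2+\|W\|\sqrt{|I_3|}=r/2+o(\ell)\le r.
$$
Hence $z'$ is a possible value of $Y_0+Y_1+Y_2$, and $z$ is a subset sum. This proves Theorem~\ref{thm:master} for $m\le D\ell$.

\subsection{Larger reduced spaces}

Let $m>D\ell$ and $m_0=\lceil\ell/h(\delta)\rceil\le m/2$. Write $W=(W',W'')$ and $t=(t',t'')$, where the first part has $m_0$ indices. Every $t'\in[\delta,1-\delta]^{m_0}$ has $H(t')\ge\ell$. Since $N=o(m_0)$, Section~\ref{s:critical} shows that with high probability, for all such $t'$, every lattice point within distance $N$ of $W't'$ is a subset sum of the columns of $W'$. With high probability, the conclusion of Lemma~\ref{lem:reweight} holds for $W''$ as well.

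Decrease $\rho$ so that $\rho\le\delta/(4\Delta e^d)$. If $t$ is admissible and $z\in\Lambda$ satisfies $|z-Wt|\le\rho m$, Lemma~\ref{lem:reweight} shows that the polytope
$$
\{u\in[0,1]^{m-m_0}:\ W't'+W''u=z\}
$$
is nonempty. A vertex $u$ of it has at most $N$ fractional coordinates. Rounding them independently and without bias gives $\E|W''(\sigma''-u)|^2\le N^2/4$. So for some $0/1$ vector $\sigma''$, the lattice point $z-W''\sigma''$ lies within distance $N$ of $W't'$. It is therefore a subset sum of the columns of $W'$. Theorem~\ref{thm:master} is proved. \qed

\subsection{Rounding to the lattice}

Let us deduce Theorem~\ref{thm:round}. If the weighted counts are integers, apply Theorem~\ref{thm:master} to $z=Wt\in\Lambda$. In general, since $T$ is triangular, we can choose the coordinates of $b\in\Z^N$ in order of increasing $|J|$ so that $z=Tb$ satisfies
$$
|z_J-(Wt)_J|\le2^{|J|-1}\qquad\text{for all }|J|\le d.
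$$
Then $|z-Wt|\le2^d\sqrt N\le\rho m$, so $z$ is a subset sum. By \eqref{eq:count}, each count on a set $J$ changes by at most $2^{-|J|}\sum_{I\subset J}2^{|I|-1}=\frac12(3/2)^{|J|}$. \qed

\section{The thresholds}

\subsection{Proof of Theorem~\ref{thm:OA}}

A dataset $Y$ with $k\ge1$ records is an orthogonal array of strength $d$ if and only if $z(Y)=ke_\emptyset$, where $e_\emptyset$ is the coordinate vector of the empty set.

(a) Take $t_i=\frac12$ for all $i$, which is admissible, and $k=2^d\lfloor m/2^{d+1}\rfloor$. Then $ke_\emptyset\in\Lambda$. Since $\E|Wt-\frac m2e_\emptyset|^2\le mN=o(m^2)$, we have $|Wt-ke_\emptyset|\le\rho m$ with high probability. Now apply Theorem~\ref{thm:master}.

(b) Here $m\le\ell$. The expected number of subsamples that are orthogonal arrays is at most $\sum_{k\ge1}\binom mk\alpha_k$. We bound this sum using the three parts of Lemma~\ref{lem:atoms}. The terms with $k\ge K$ contribute at most
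$$
2^me^{-(1/2-o(1))\ell}\le e^{-(\e-o(1))\ell}.
$$
For $N/\log^2N\le k<K$, the $k$-th term is at most $(eN^{-c}\log^3N)^k$. For $k<N/\log^2N$, it is at most $N^{2k}(e^{-cpk}+e^{-cN})$. Each range contributes $o(1)$. \qed

\begin{remark}[Sharpness of the rounding theorem]\label{rem:sharp}
Let $m=\lfloor(\frac12-\e)N\log_2N\rfloor$ with $\e<\frac12$, and let $k$ be as in part (a). By Lemma~\ref{lem:reweight}, with high probability there are weights $t_i=\frac12+o(1)$ with $Wt=ke_\emptyset$. Their counts are integers and $H(t)=(\frac12-\e-o(1))\ell$. By part (b), no subsample reproduces these counts.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:match}}

We first identify the maximizer in \eqref{eq:H} by convex duality. Let $t_0=nf/(mg)$. For polynomials $F$ of degree at most $d$, put
$$
\Phi(F)=\E_g\big[\log(1+e^F)-t_0F\big].
$$
The integrand is at least $\delta|F|$. So $\Phi$ has a minimizer $F^*$, and $\delta\,\E_g|F^*|\le\Phi(0)=\log2$. By \eqref{eq:hyper} and regularity,
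\begin{equation}\label{eq:Fstar}
\|F^*\|_{L^2}=O(1).
\end{equation}
The constraint in \eqref{eq:H} says that $\E_g[(t-t_0)w]=0$. For $t^*=e^{F^*}/(1+e^{F^*})$, this is the first-order condition at $F^*$. Also $h(t)\le\log(1+e^{F^*})-tF^*$ pointwise, with equality for $t=t^*$. Hence
\begin{equation}\label{eq:dual}
\HH=m\,\E_gh(t^*)=m\,\E_g\log(1+e^{F^*})-n\,\E_fF^*.
\end{equation}
The assumption on $t_0$ also gives $\delta m\le n\le m$ and $h(\delta)m\le\HH\le m$.

\smallskip
\emph{Existence.} Assume that $\HH\ge(\frac12+\e)\ell$. For a small constant $\vartheta>0$, let $t=(1-\vartheta)t^*+\vartheta t_0$. This function satisfies the constraint in \eqref{eq:H} and takes values in $[\vartheta\delta,1-\vartheta\delta]$. By concavity, $\bar h=\E_gh(t)$ satisfies $m\bar h\ge(1-\vartheta)\HH$. We also write $t$ for the vector with entries $t_i=t(s_i)$. By Chebyshev's inequality, with high probability this vector is admissible for the parameters $\vartheta\delta$ and $\e/2$. The vectors $Wt$ and $z(X)$ have the same mean, so
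$$
\E|Wt-z(X)|^2\le(m+n)N=o(m^2).
$$
By Theorem~\ref{thm:master}, $z(X)$ is a subset sum with high probability.

\smallskip
\emph{Lower bound on the number of solutions.} Assume in addition that $m=O(\ell)$. Fix $\e'\in(0,\e/4)$, and choose $\vartheta$ so that $\vartheta\HH\le\e'\ell$. Let $m'=\lceil(\frac12+2\e')\ell/\bar h\rceil\le m$. With high probability, $(t_i)_{i\le m'}$ is admissible for the parameters $\vartheta\delta$ and $\e'$, the conclusion of Theorem~\ref{thm:master} holds for the first $m'$ records, $|Wt-z(X)|=o(\ell)$, and
$$
H':=\sum_{i>m'}h(t_i)\ge\HH-\big(\tfrac12+3\e'+o(1)\big)\ell.
$$
Fix such $S$ and $X$, and draw independent Bernoulli variables $\sigma_i$ with means $t_i$ for $i>m'$. By Chebyshev's inequality, with high probability the outcome satisfies
$$
\Big|\sum_{i>m'}(\sigma_i-t_i)w(s_i)\Big|=o(\ell)
$$
and has probability mass at most $e^{-H'+o(\ell)}$. So there are at least $e^{H'-o(\ell)}$ such outcomes. For each of them, $z(X)-\sum_{i>m'}\sigma_iw(s_i)$ is a subset sum of the first $m'$ columns. Since $\e'$ is arbitrary, the lower bound follows.

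\smallskip
\emph{Upper bound on the number of solutions.} Assume now only that $m=O(\ell)$ and $n\ge K$. Let $b=\ell^{3/4}$ and consider the family
$$
\mathcal F=\Big\{\sigma\in\{0,1\}^m:\ \sum_i\sigma_iF^*(s_i)\ge n\,\E_fF^*-b\Big\},
$$
which depends on $S$ but not on $X$. By \eqref{eq:Fstar}, the sums $\sum_iF^*(x_i)$ and $\sum_i\log(1+e^{F^*(s_i)})$ have variance $O(\ell)$. So with high probability both lie within $b$ of their means. In that case every solution of $W\sigma=z(X)$ belongs to $\mathcal F$, and \eqref{eq:dual} gives
$$
|\mathcal F|\le e^{b-n\E_fF^*}\prod_{i=1}^m\big(1+e^{F^*(s_i)}\big)\le e^{\HH+2b}.
$$
Given $S$, each $\sigma$ is a solution with probability at most $e^{-(1/2-o(1))\ell}$, by Lemma~\ref{lem:atoms}(i) applied to $X$. By Markov's inequality, with high probability there are at most $e^{\HH-(1/2-o(1))\ell}$ solutions.

In part (a) we have $n\ge\delta\ell/2\ge K$, so this completes its proof. In part (b) we have $m\le\HH/h(\delta)=O(\ell)$. If $n\ge K$, the bound just proved is less than $1$, so there is no solution. If $n<K$, Lemma~\ref{lem:atoms}(ii) shows that a solution exists with probability at most
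$$
2^mN^{-cn}\le(2^{1/\delta}N^{-c})^n=o(1).
$$
Theorem~\ref{thm:match} is proved. \qed

\end{document}
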